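# On the price of pointwise adaptation at almost every point

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the white noise model, adapting to an unknown Hölder regularity at a given point amounts to multiplying the noise variance $\epsilon^2$ by $\log(1/\epsilon)$. We determine what remains of this factor when the rate is required at almost every point where the function has the regularity in question. The answer is $\log\log\log(1/\epsilon)$. It is attained by a tree-structured wavelet procedure which uses coarse coefficients to predict where fine ones should be kept, and no procedure does better. The factor can be removed on a Borel set of regularities if and only if this set is countable. Finally, our procedure is everywhere within a factor $\log^2(1/\epsilon)$ of the ideal local bandwidth, and the exponent 2 cannot be lowered without losing the triple logarithm.

**AMS subject classifications:** 62G05, 62G20, 42C40.
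**Keywords and phrases:** adaptation, Lepski's rule, oracle inequality, pointwise Hölder regularity, pointwise risk, thresholding, tree structure.

## 1. Introduction

Suppose that a function $f$ is observed in white noise of level $\epsilon$. The accuracy of a procedure $\hat f$ at a point $x$ is measured by
$$\mathcal R_\epsilon(\hat f,f,x):=\mathbb E_f|\hat f_\epsilon(x)-f(x)|^2 .$$
If $f$ has a known Hölder regularity $s$ at $x$, the minimax rate is $\rho_s(\epsilon,1)$, where
$$\rho_s(\epsilon,t):=(\epsilon^2t)^{\frac{2s}{1+2s}} .$$
We call $t$ the *price*. Lepski [14] proved that, when $s$ is unknown, the price $\log(1/\epsilon)$ can be achieved uniformly over Hölder balls. He also proved that no price of smaller order is possible, even for two values of $s$ (see also Brown and Low [4]).

The least favourable function in this theorem is chosen after the point: it is a single bump located at $x$. A statistician usually faces one function and estimates it at all points. The maxiset approach of Cohen, DeVore, Kerkyacharian and Picard [8] replaces the worst case by the set of functions on which a rate is attained. In the same spirit, we look at the set of points at which a rate is attained, and we ask:

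*What is the smallest price $t(\epsilon)$ such that one procedure, for every $f$ and every $s$, attains the rate $\rho_s(\epsilon,t(\epsilon))$ at almost every point where $f$ has regularity $s$?*

Our starting point is the hard tree rule of Autin [1]. It keeps the large empirical wavelet coefficients together with their ancestors. Autin showed that it is a wavelet version of Lepski's rule and that its $\mathbb L_2$-maxiset contains that of hard thresholding. Autin, Freyermuth and von Sachs [2] later found the rule with the largest maxiset in a wider family of tree rules.

For local losses, Lepski, Mammen and Spokoiny [15] and Goldenshluger and Nemirovski [11] mimic the ideal local bandwidth up to a logarithm. Gach, Nickl and Spokoiny [10], Ročková and Rousseau [17] and Xu, Cai and Tan [18] obtain local rates at all points simultaneously, again with logarithmic factors. Cai, Low and Zhao [7] study conflicts between local and global optimality.

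The work closest to our question is that of Cai and Low [6]. They show that the logarithm disappears when the risk is averaged over a neighbourhood logarithmically longer than the bandwidth. At each noise level this gives the minimax rate on most of the neighbourhood. However, the good set moves with $\epsilon$, and the function must be Hölder on a whole interval.

We prove that the answer to the question is
$$t(\epsilon)=\log\log\log(1/\epsilon).$$
In contrast, the hard thresholding and hard tree rules can pay the full logarithm at almost every point.

The upper bound rests on a new use of the tree. A large coefficient at a coarse level limits the regularity of $f$ at all nearby points. It therefore makes a very low threshold safe at much finer levels. A disjointness argument shows that the coefficients which are neither announced in this way nor detectable from their own level cover a small set.

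For the lower bound, a fixed pair of regularities cannot suffice, because we show that any countable list of regularities costs nothing. We let the procedure itself determine the unfavourable $s$, through an infinite sequence of two-point problems.

Section 2 gives the model and the definitions, and Section 3 the procedure. Section 4 deals with its risk at every point. Section 5 contains the main upper and lower bounds. Section 6 discusses the oracle inequality and the set of regularities. Section 7 concludes, and all proofs are in the Appendix.

## 2. Model and definitions

### 2.1. Model

We observe
$$X_\epsilon(dt)=f(t)\,dt+\epsilon W(dt),\qquad t\in\mathbb T=\mathbb R/\mathbb Z,$$
where $f$ is a bounded Borel function, also viewed as a periodic function on $\mathbb R$. A procedure is a family of estimators $\hat f_\epsilon(x)$, jointly measurable in $x$ and the data. Lebesgue measure is denoted by $|\cdot|$. We put
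$$L_1=\log(1/\epsilon),\qquad L_2=\log L_1,\qquad L_3=\log L_2,$$
and $\epsilon$ is always small enough that $L_3\ge1$.

Fix $N\geq1$. We use the periodized Daubechies basis with $N$ vanishing moments [9], whose generators are bounded and supported in $[0,2N-1]$. The wavelets $\psi_I$ are indexed by the *cells* $I=[k2^{-j},(k+1)2^{-j})$, and $j$ is the *level* of $I$. The constant function has index $\emptyset$. The empirical coefficients are $y_I=\beta_I+\epsilon z_I$, with independent standard Gaussian $z_I$. We write $f_j$ for the expansion of $f$ over the index $\emptyset$ and the levels less than $j$, and $\hat f_j$ for its empirical version.

For a cell $I$ of level $j$, let $I^{(p)}$ be its ancestor $p$ generations up, or $\mathbb T$ if $p>j$. Let $B_p(I)$ be the set of cells of level $j$ contained in $I^{(p)}$.

Let $\mathcal N_j(x)$ be the set of cells of level $j$ within distance $2N2^{-j}$ of $x$. It has at most $4N+2$ elements and contains every $I$ of level $j$ with $\psi_I(x)\ne0$. The parent of a cell of $\mathcal N_j(x)$ lies in $\mathcal N_{j-1}(x)$.

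### 2.2. Definitions

**Definition 2.1.** *For $h>0$ and $0<s<N$, set*
$$\omega_f(x,h)=\inf_{\deg P<N}\ \sup_{|t-x|\le h}|f(t)-P(t)|,\qquad \|f\|_{s,x}=\|f\|_\infty+\sup_{h>0}h^{-s}\omega_f(x,h),$$
*where $P$ runs over polynomials. The set of points of regularity $s$ is $H_s(f)=\{x:\|f\|_{s,x}<\infty\}$.*

For non-integer $s$ this is the usual pointwise Hölder condition, and for integer $s$ it is slightly weaker. The set $H_s(f)$ may have full measure although $f$ is continuous on no interval. A function of bounded variation with dense jumps is an example, for any $s\le 1$.

**Definition 2.2.** *The risk of the ideal local bandwidth is*
$$\mathcal R^*_\epsilon(f,x)=\inf_{0<h\le1}\big\{\omega_f(x,h)^2+\epsilon^2/h\big\}.$$

**Definition 2.3.** *Let $S\subseteq(0,N)$. A procedure $\hat f$ achieves the price $t(\epsilon)$ almost everywhere on $S$ if, for every $s\in S$ and every bounded $f$,*
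$$\limsup_{\epsilon\to0}\frac{\mathcal R_\epsilon(\hat f,f,x)}{\rho_s(\epsilon,t(\epsilon))}<\infty\qquad\text{for almost every }x\in H_s(f).$$

We shall use three standard bounds, with $D=4N$ and $C=C(N)$:
$$|f_j(x)-f(x)|\le C\,\omega_f(x,D2^{-j}),\tag{2.1}$$
$$\sum_{I\subseteq Q}\beta_I^2\le C\,2^{-j}\omega_f(x,D2^{-j})^2\qquad\text{for }Q\in\mathcal N_j(x),\tag{2.2}$$
$$|\beta_I|\le C\|f\|_{s,x}\,|I|^{1/2}\big(|I|+\operatorname{dist}(x,I)\big)^s .\tag{2.3}$$
Each follows by working on $\mathbb R$ and subtracting a polynomial from $f$. The first uses polynomial reproduction. The other two use the vanishing moments, together with Bessel's inequality for (2.2).

## 3. Construction of the procedure

Put
$$n=\lceil\log_2(1/\epsilon)\rceil,\qquad \ell=\lceil\log_2n\rceil,\qquad \tau=\lceil\log_2\ell\rceil .$$
Thus $2^{-n}\le\epsilon<2^{1-n}$, and $n,\ell,\tau$ have the orders of $L_1,L_2,L_3$. Put also $p_0=2\ell+8\tau$, and fix $m\ge15\sqrt N$. Only the levels less than $J=3n$ are used.

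### 3.1. Definition of the witness tree procedure

**Definition 3.1.** *A cell $I$ of level $j$ is* supported *if*
$$\sum_{I'\in B_p(I)}y_{I'}^2>\epsilon^2\big(2^p+p2^{p/2}\big)\qquad\text{for every }p\text{ with }p_0\le p\le j.\tag{3.1}$$
*A cell $I'$ of level $j'$ is a* witness *for $I$ if*
$$j/3\le j'<j,\qquad I\subseteq I'^{(5\tau)},\qquad |y_{I'}|\ge\max\big(n\epsilon,\ 2^{-nj'/j-3N\tau}\big).\tag{3.2}$$

**Definition 3.2.** *A cell $I$ of level less than $J$ is a* seed *in two cases. The first is*

- (S0) $|y_I|>m\epsilon\sqrt n$.

*The second is that $I$ is supported, $|y_I|>m\epsilon\sqrt\tau$, and at least one of the following holds:*

- (S1) $|y_I|>m\epsilon\sqrt\ell$;
- (S2) *at least $\ell$ cells $I'\in B_{5\tau}(I)$ satisfy* $|y_{I'}|>m\epsilon\sqrt\tau$;
- (S3) *$I$ has a witness.*

Let $\Sigma$ be the set of seeds, and let $\mathcal T$ be the tree formed by the seeds and their ancestors. The *witness tree procedure* is
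$$\tilde f_W(x)=\hat f_{\hat\jmath(x)}(x),\qquad \hat\jmath(x)=\min\{j\ge0:\ \mathcal N_j(x)\cap\mathcal T=\emptyset\}.\tag{3.3}$$
It does not depend on $s$.

### 3.2. Algorithm

*Setup:* compute $n,\ell,\tau$ and the coefficients $y_I$ of level less than $J$.

*Construction steps:*

- For each level, pass up the tree the sum of the $y_I^2$, the maximum of the $|y_I|$ and the number of $|y_I|$ above $m\epsilon\sqrt\tau$.
- Read conditions (3.1) and (S0)–(S3) from these quantities, and mark the seeds.
- Add the ancestors of the seeds.

*Return:* the estimator (3.3).

### 3.3. Connection with the hard tree rule and Lepski's rule

With the seeds (S0) alone, $\mathcal T$ is the tree of the hard tree rule, up to the choice of the tuning constants. Formula (3.3) extends to overlapping wavelets the representation of that rule as a local choice of resolution [1, Section 3.3]. Conditions (3.1) and (S2) pool coefficients within a level, as block thresholding does [5, 12].

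Condition (S3) works across levels. If $|y_{I'}|=2^{-j'(\sigma+1/2)}$, the same exponent $\sigma$ predicts coefficients of size $|y_{I'}|^{j/j'}$ at level $j$. Condition (3.2) says that this prediction reaches $\epsilon$, up to a power of $\ell$. No nearby point can then be regular enough for level $j$ to be much too fine. Reading regularity from decay across scales is an old idea in signal processing, see Mallat and Hwang [16]. Here it is used without any assumption that the decay is regular.

## 4. Results at every point

The witness tree procedure retains the optimal adaptive rate at every point.

**Theorem 4.1.** *Let $0<s<N$ and $M>0$. There are $C$ and $\epsilon_0$ such that, whenever $\|f\|_{s,x}\le M$ and $\epsilon\le\epsilon_0$,*
$$\mathcal R_\epsilon(\tilde f_W,f,x)\le C\rho_s(\epsilon,L_1).$$

It also satisfies an oracle inequality with no regularity assumption.

**Theorem 4.2.** *Let $M>0$. There are $C$ and $\epsilon_0$ such that, for $\|f\|_\infty\le M$, all $x$ and all $\epsilon\le\epsilon_0$,*
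$$\mathcal R_\epsilon(\tilde f_W,f,x)\le C\,L_1^2\,\mathcal R_\epsilon^*(f,x).$$

Classical rules have $L_1$ in place of $L_1^2$. Section 6.2 shows that the larger power is unavoidable for our purpose.

## 5. Results at almost every point

### 5.1. The hard thresholding and hard tree procedures

As in [1], take $\eta\ge1$, $m_0\ge4\sqrt{3\eta}$ and $\lambda=m_0\epsilon\sqrt{L_1}$, and use the levels with $2^j<\lambda^{-2\eta}$. The hard thresholding rule $\tilde f_H$ keeps $y_\emptyset$ and the $y_I$ with $|y_I|>\lambda$. The hard tree rule $\tilde f_T$ also keeps their ancestors. Ignoring a null set does not help these rules.

**Proposition 5.1.** *For every $0<s<N$ there is $f$ with $\sup_x\|f\|_{s,x}<\infty$ such that, for $\tilde f\in\{\tilde f_H,\tilde f_T\}$ and almost every $x$,*
$$\limsup_{\epsilon\to0}\ \mathcal R_\epsilon(\tilde f,f,x)/\rho_s(\epsilon,L_1)>0 .$$

### 5.2. The witness tree procedure

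**Theorem 5.1.** *Let $0<s<N$ and $M>0$. There are $C$ and $\delta_0$, depending only on $s,M,N,m$, with the following property. For every bounded $f$ and every $\delta\le\delta_0$, there is a set $\Omega$ with $|\Omega|\le C/\log\log(1/\delta)$ such that*
$$\mathcal R_\epsilon(\tilde f_W,f,x)\le C\big(\epsilon^2\log\log\log(1/\epsilon)\big)^{\frac{2s}{1+2s}}$$
*for all $\epsilon\le\delta$ and all $x\notin\Omega$ with $\|f\|_{s,x}\le M$. In particular, $\tilde f_W$ achieves the price $L_3$ almost everywhere on $(0,N)$.*

The set $\Omega$ comes from a deterministic covering result. Fix $s$, and put
$$\gamma=\frac2{1+2s},\qquad i_n=\big\lceil\gamma\big(n-\tfrac12\log_2\tau\big)\big\rceil .$$
The integers $\ell$ and $\tau$ are constant on the range $2^{\ell-1}<n\le2^\ell$.

**Definition 5.1.** *A cell $I$ is* $n$-large *if $|\beta_I|\ge4m2^{-n}\sqrt\tau$. An $n$-large cell $I$ of level $j=i_n-\theta$ is*

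- $n$-isolated *if $1\le\theta\le\ell$ and, for some $p_0\le p\le j$, the block $B_p(I)$ contains fewer than $p2^{p/2}$ cells that are $n$-large;*
- $n$-unannounced *if $1\le\theta\le\tau$, the block $B_{5\tau}(I)$ contains fewer than $2\ell$ cells that are $n$-large, and there is no pair $(n',I')$ such that*
$$2^{\ell-1}<n'\le n-\ell,\qquad I'\text{ is }n'\text{-large of level }i_{n'}-\theta,\qquad I\subseteq I'^{(5\tau)}.\tag{5.1}$$

**Proposition 5.2.** *For $\ell\ge\ell_0(s)$ and any sequence $(\beta_I)$, the cells that are $n$-isolated or $n$-unannounced for some $n\in(2^{\ell-1},2^\ell]$ have total length at most $C\ell^{-2}$, with an absolute constant $C$.*

### 5.3. Lower bound

**Theorem 5.2.** *Let $0<a<b<N$ and let $\hat f$ be any procedure. There are $s\in[a,b]$ and a continuous function $f$ such that almost every $x$ belongs to $H_s(f)$ and satisfies*
$$\limsup_{\epsilon\to0}\ \mathcal R_\epsilon(\hat f,f,x)/\rho_s(\epsilon,L_3)>0 .$$

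**Remark 5.1.** The constants in Theorem 5.1 are uniform in $f$, whereas Theorem 5.2 uses a single function which does not depend on $\epsilon$. The price is therefore the same whether or not uniformity is required. Since $[a,b]$ may avoid the integers, it is also the same under the usual definition of pointwise Hölder regularity.

## 6. On the performances of the witness tree procedure

### 6.1. Consequences of the previous results

**Corollary 6.1.** *Let $S\subseteq(0,N)$ have non-empty interior. The price $\log\log\log(1/\epsilon)$ can be achieved almost everywhere on $S$, and no price of smaller order can.*

With Theorem 4.1, this shows that one procedure pays the optimal price both at the worst point and at almost every point. By Proposition 5.1, the hard tree rule has only the first property.

### 6.2. On the exponent in the oracle inequality

Adaptive rates are commonly derived from an oracle inequality with the factor $L_1$. No procedure satisfying such an inequality can reach the triple logarithm.

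**Theorem 6.1.** *Let $\kappa<2$. Suppose that, for some $C$ and $\epsilon_0$,*
$$\mathcal R_\epsilon(\hat f,f,x)\le CL_1^\kappa\,\mathcal R^*_\epsilon(f,x)\tag{6.1}$$
*for all continuous $f$ with $\|f\|_\infty\le1$, all $x$ and all $\epsilon\le\epsilon_0$. Then for every $0<s<N$ there is $f$ with $\sup_x\|f\|_{s,x}<\infty$ such that, for almost every $x$,*
$$\limsup_{\epsilon\to0}\ \mathcal R_\epsilon(\hat f,f,x)/\rho_s(\epsilon,L_2)>0 .$$

Together with Theorems 4.2 and 5.1, this identifies $\kappa=2$ as the smallest exponent in (6.1) compatible with an almost everywhere price $o(L_2)$.

### 6.3. On the set of regularities

At a fixed point, two values of $s$ already force the full logarithm. At almost every point the situation is different.

**Theorem 6.2.** *Let $S\subseteq(0,N)$ be a Borel set. Some procedure achieves the price $1$ almost everywhere on $S$ if and only if $S$ is at most countable.*

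## 7. Conclusion

At almost every point, the price of adaptation to pointwise Hölder regularity is $1$ on a countable set of regularities and $\log\log\log(1/\epsilon)$ on an interval. Our procedure reaches the second price by passing information down the tree, from coarse cells to their distant descendants. The hard tree rule passes it only upwards.

The results are asymptotic, and the constants are not meant for numerical use. The null set in Definition 2.3 may depend on $s$. The function in Theorem 5.2 has regularity $s$ at almost every point, but its Hölder constant need not be bounded, so that theorem makes no claim about uniform Hölder balls.

## 8. Appendix

Constants $C,c>0$ may change from line to line, and $\epsilon$ is assumed small enough. In the upper bounds, the constants and this restriction depend only on $s,M,N,m$.

### 8.1. Preliminary lemmas

We use $\mathbb P(|z|>t)\le e^{-t^2/2}$ without comment. The Cauchy–Schwarz inequality gives, for any event $B$,
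$$\mathbb P_g(B)^2\le\mathbb P_f(B)\exp\big(\|f-g\|_2^2/\epsilon^2\big).\tag{8.1}$$

Let $Y$ be a chi-square variable with $d$ degrees of freedom and mean $d+\Lambda$. By Birgé [3, Lemma 8.1], each of the events
$$Y\ge d+\Lambda+2\sqrt{(d+2\Lambda)v}+2v\qquad\text{and}\qquad Y\le d+\Lambda-2\sqrt{(d+2\Lambda)v}$$
has probability at most $e^{-v}$. Take $d=2^p$, $v=p^2/16$ and $\Lambda=\epsilon^{-2}\sum_{B_p(I)}\beta_{I'}^2$. For a given $p\ge p_0$, the inequality in (3.1) then
$$\begin{cases}\text{holds with probability at most }e^{-p^2/16}&\text{if }\Lambda\le1,\\ \text{fails with probability at most }e^{-p^2/16}&\text{if }\Lambda\ge2p2^{p/2}.\end{cases}\tag{8.2}$$

**Lemma 8.1.** *Let $\Sigma$ be any data-driven set of cells of level less than $J$, and let $\hat f$ be defined from it by (3.3). Fix $x$ and integers $0\le i\le J$, $i'\ge0$. Put*
$$b_j=\max_{I\in\mathcal N_j(x)}|\beta_I|\,\mathbb P(I\notin\Sigma)^{1/2},\qquad V=1+\sum_{p\ge0}2^{p/2}\pi_p^{1/4},$$
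*where $\pi_p$ is the maximum of $\mathbb P(I\in\Sigma)$ over the cells of level $i'+p$ contained in a cell of $\mathcal N_{i'}(x)$. Then*
$$\mathcal R_\epsilon(\hat f,f,x)^{1/2}\le C\Big(\omega_f(x,D2^{-i})+\sum_{j<i}2^{j/2}b_j+\epsilon2^{i'/2}V\Big).$$

*Proof.* Write $\hat\jmath=\hat\jmath(x)$. Since $\mathcal T$ is a tree, $\mathcal N_j(x)$ meets $\mathcal T$ exactly when $j<\hat\jmath$. Considering the cases $\hat\jmath\ge i$ and $\hat\jmath<i$, we get from (2.1)
$$|f_{\hat\jmath}(x)-f(x)|\le C\omega_f(x,D2^{-i})+C\sum_{j<i}2^{j/2}\sum_{I\in\mathcal N_j(x)}|\beta_I|\mathbf 1\{I\notin\Sigma\}.$$
Minkowski's inequality gives the first two terms. The rest of the error is
$$\epsilon z_\emptyset+\epsilon\sum_j\mathbf 1\{\hat\jmath>j\}\sum_{I\in\mathcal N_j(x)}z_I\psi_I(x).$$
By the Cauchy–Schwarz inequality, its $\mathbb L_2(\mathbb P)$-norm is at most $\epsilon+C\epsilon\sum_j2^{j/2}\mathbb P(\hat\jmath>j)^{1/4}$.

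The levels $j<i'$ contribute at most $C\epsilon2^{i'/2}$. If $\hat\jmath>i'+q$ with $q\geq 0$, some cell of $\mathcal N_{i'+q}(x)$ contains a seed. Hence $\mathbb P(\hat\jmath>i'+q)\le C\sum_{p\ge q}2^{p-q}\pi_p$. Finally,
$$\sum_{q\ge0}2^{q/2}\sum_{p\ge q}2^{(p-q)/4}\pi_p^{1/4}\le C\sum_{p\ge0}2^{p/2}\pi_p^{1/4}.\qquad\square$$

To bound $b_j$ we use the following observation. By (S0), a cell which is not a seed has $|y_I|\le m\epsilon\sqrt n$. Let $t\ge1$. Suppose that, outside an event of probability at most $C/n$, the relation $I\notin\Sigma$ implies $|y_I|\le m\epsilon\sqrt t$. Since $\beta_I^2\le2y_I^2+2\epsilon^2z_I^2$, we obtain
$$\beta_I^2\,\mathbb P(I\notin\Sigma)\le C\epsilon^2t .\tag{8.3}$$
In particular, $b_j\le C\epsilon\sqrt n$ always holds.

Call the level $i'$ *quiet* at $x$ if $\sum_{I\subseteq Q}\beta_I^2\le\epsilon^2$ for all $Q\in\mathcal N_{i'}(x)$.

**Lemma 8.2.** *For the seeds of Definition 3.2:*

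*(a) If $i'$ is quiet at $x$, then $V\le Cn$.*

*(b) If $\|f\|_{s,x}\le M$, then $i'=\lceil\gamma n\rceil+c_1$ is quiet for a suitable integer $c_1=c_1(s,M,N)\ge0$, and for this level $V\le C$.*

*Proof.* Put $\nu=(m-1)^2/2\ge98N$. Let $I$ have level $j=i'+p$ and lie in $Q\in\mathcal N_{i'}(x)$, with $i'$ quiet. Every cell $I'\subseteq Q$ has $|\beta_{I'}|\le\epsilon$, so
$$\mathbb P(|y_{I'}|>m\epsilon\sqrt t)\le e^{-\nu t}\qquad(t\ge1).$$
The seeds (S0) thus contribute at most $\sum_{p<3n}2^{p/2}e^{-\nu n/4}\le C$ to $V$.

The probability that $I$ is a seed of the second kind is at most $e^{-\nu\tau}$. If $p\ge p_0$, it is at most $e^{-p^2/16}$ by (8.2), since $I^{(p)}=Q$. Therefore
$$V\le C+C2^{p_0/2}e^{-\nu\tau/4}\le C2^\ell\le Cn,$$
which is (a).

In (b), quietness follows from (2.2). The terms $p\ge p_0$ have a bounded sum, as above. So do the terms $p\le48N\tau$, because $2^{24N\tau}e^{-\nu\tau/4}\le1$.

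Now let $48N\tau<p<p_0$. Condition (S1) has probability at most $e^{-\nu\ell}$. Since $I^{(5\tau)}\subseteq Q$, condition (S2) has probability at most $(2^{5\tau}e^{-\nu\tau})^\ell\le e^{-(\nu-5)\ell}$.

For (S3), consider the event that $|z_{I'}|\le n/2$ for all cells of level less than $J$. Its complement has probability at most $2^Je^{-n^2/8}$. On this event, a witness $I'$ of level $j'$ satisfies $|\beta_{I'}|\ge|y_{I'}|/2>\epsilon$, so $I'\not\subseteq Q$. Both $I'^{(5\tau)}$ and $Q$ contain $I$, hence $Q\subseteq I'^{(5\tau)}$. It follows that $\operatorname{dist}(x,I')\le C2^{5\tau-j'}$. By (3.2) and (2.3),
$$2^{-nj'/j-3N\tau-1}\le|\beta_{I'}|\le CM\,2^{-j'/\gamma+5s\tau}.$$
As $s<N$, this gives $j'/\gamma-nj'/j\le8N\tau$ for small $\epsilon$. Multiplying by $\gamma j/j'\le6$ gives $j-\gamma n\le48N\tau$, which contradicts $p>48N\tau$. So there is no witness on this event.

The remaining terms of $V$ are thus bounded by
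$$C2^{\ell+4\tau}\big(2e^{-(\nu-5)\ell}+2^Je^{-n^2/8}\big)^{1/4}\le C.\qquad\square$$

**Lemma 8.3.** *Let $0<s<N$, and let $0<w_r\le1$ satisfy $w_{r+1}\le qw_r$ for some $q<1$. Suppose that $\|g_r\|_\infty\le Kw_r^s$, and that $\omega_{g_r}(x,h)\le Kw_r^{s-N}h^N$ for $h<w_r$. Then $\|\sum_rg_r\|_{s,x}\le C(s,N,q)K$.*

*Proof.* At scale $h$, the modulus of the sum is at most $K\sum_{w_r\le h}w_r^s+Kh^N\sum_{w_r>h}w_r^{s-N}\le CKh^s$. $\square$

### 8.2. Proofs of the propositions

*Proof of Proposition 5.1.* Take $f(x)=\sum_r2^{-sj_r}\cos(2\pi2^{j_r}x)$, where the $j_r$ are chosen below and satisfy $j_{r+1}\ge j_r+r+3$. Lemma 8.3 gives $\sup_x\|f\|_{s,x}<\infty$.

Fix $r$, put $j=j_r$, and write $f=F+g$, where $F$ is the sum of the terms before the $r$-th. The function $g$ has period $2^{-j}$ and mean zero. Since the integer translates of the scaling function sum to one, the coefficients of $g$ vanish at levels less than $j$. Its other coefficients are at most $C_12^{-j(s+1/2)}$ in absolute value.

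Choose $\epsilon$ so that $\lambda=4C_12^{-j(s+1/2)}$. The coefficients of $F$ at level $l$ are bounded by $C_F2^{-l(N+1/2)}$. Let $l_0$ be the first level where this bound is at most $\lambda/4$. Since $s<N$, we can choose $j_r$ so large that $j-l_0\ge r$.

With probability at least $1/2$, all the noise terms used satisfy $|\epsilon z_I|\le\lambda/2$. Both rules then keep nothing at levels $l\ge l_0$, and they err by at most $3\lambda/2$ on each coarser coefficient. Hence
$$\|\tilde f-F\|_\infty\le C\lambda2^{l_0/2}\le C2^{-sj-r/2},$$
so that $|\tilde f(x)-f(x)|\ge2^{-sj}\big(|\cos(2\pi2^jx)|-o(1)\big)$.

For almost every $x$, the three binary digits following the $j_r$-th are zero for infinitely many $r$. For these $r$ the cosine exceeds $1/2$. It remains to note that $2^{-2sj}\asymp\rho_s(\epsilon,L_1)$. $\square$

*Proof of Proposition 5.2.* For a given $n$ and a given level, the isolated cells have total length at most
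$$\sum_{p\ge p_0}p2^{-p/2}\le C\ell\,2^{-\ell-4\tau}\le C2^{-\ell}\ell^{-3}.$$
There are $\ell$ levels and at most $2^\ell$ values of $n$. This gives $C\ell^{-2}$.

For the unannounced cells, fix $\theta$ and the residue of $n$ modulo $\ell$. Let $I$ be $n$-unannounced and $I'$ be $n'$-unannounced in this class, with $n'<n$. Then $n'\le n-\ell$, and $I'$ is coarser than $I$ once $\gamma\ell\ge1$. If $I^{(5\tau)}$ met $I'^{(5\tau)}$, we would have $I\subseteq I'^{(5\tau)}$. The pair $(n',I')$ would then satisfy (5.1), which is excluded.

Within a class, the distinct ancestors $I^{(5\tau)}$ are therefore pairwise disjoint. The unannounced cells fill at most a fraction $2\ell2^{-5\tau}\le2\ell^{-4}$ of each of them. There are $\tau\ell\le\ell^2$ classes, so the total length is at most $2\ell^{-2}$. $\square$

### 8.3. Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, apply Lemma 8.1 with $2^i\asymp(\epsilon\sqrt n)^{-\gamma}$ and with $i'$ from Lemma 8.2(b). The square root of the risk is at most
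$$C\big(2^{-is}+\epsilon\sqrt n\,2^{i/2}+\epsilon2^{\gamma n/2}\big)\le C\rho_s(\epsilon,n)^{1/2}.$$

For Theorem 4.2, write $R=\mathcal R^*_\epsilon(f,x)$ and choose $h\le1$ with $\omega_f(x,h)^2+\epsilon^2/h\le2R$. Let $i$ be the least integer with $D2^{-i}\le h$. Then $\epsilon^22^i\le CR$. Since $R\le M^2+1$, we have $i\le J$ for small $\epsilon$.

By (2.2), there is a quiet level $i'\ge i$ with $\epsilon^22^{i'}\le CR$. Lemmas 8.1 and 8.2(a) bound the square root of the risk by $C(1+\sqrt n+n)\sqrt R$. $\square$

### 8.4. Proof of Theorem 5.1

Let $\Omega_\ell$ be the set of $x$ such that some $\mathcal N_j(x)$ contains one of the cells of Proposition 5.2. Then $|\Omega_\ell|\le C\ell^{-2}$. Let $\Omega$ be the union of the $\Omega_\ell$ over the values of $\ell$ attached to the noise levels $\epsilon\le\delta$. Its measure is at most $C/\log\log(1/\delta)$.

Fix $\epsilon\le\delta$ and $x\notin\Omega$ with $\|f\|_{s,x}\le M$. Apply Lemma 8.1 with $i=i_n$ and with $i'$ from Lemma 8.2(b). Since $2^i\asymp(\epsilon\sqrt\tau)^{-\gamma}$, the first and last terms are at most $C\rho_s(\epsilon,\tau)^{1/2}$. It suffices to prove
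$$\sum_{j<i}2^{j/2}b_j\le C\epsilon\sqrt\tau\,2^{i/2}.\tag{8.4}$$

*STEP 1: levels $j<i-\ell$.* Here we use $b_j\le C\epsilon\sqrt n$. Since $n\le2^\ell$, these levels contribute at most $C\epsilon2^{i/2}$.

*STEP 2: levels $i-\ell\le j<i-\tau$.* We begin with a remark valid for all $i-\ell\le j<i$. Let $I\in\mathcal N_j(x)$. If $I$ is not $n$-large, then $|\beta_I|\le C\epsilon\sqrt\tau$, which is enough. Otherwise $I$ is not isolated, because $x\notin\Omega$. Every $n$-large cell has $|\beta_{I'}|>2m\epsilon\sqrt\tau$, so $\Lambda\ge2p2^{p/2}$ for each block in (3.1). By (8.2),
$$\mathbb P(I\text{ is not supported})\le\sum_{p\ge p_0}e^{-p^2/16}\le C/n.\tag{8.5}$$

In view of (S1), the bound (8.3) holds with $t=\ell$. Since $\ell\le2^\tau$, the levels of this step contribute at most $C\epsilon2^{i/2}$.

*STEP 3: levels $j=i-\theta$ with $1\le\theta\le\tau$.* Let $I\in\mathcal N_j(x)$ be $n$-large. It is not unannounced, so there are two cases.

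In the first case, $B_{5\tau}(I)$ contains $2\ell$ cells that are $n$-large. Independently, each has $|y_{I'}|\le m\epsilon\sqrt\tau$ with probability at most $1/16$. Hence (S2) fails with probability at most $2^{2\ell}16^{-\ell}\le1/n$.

In the second case, some pair $(n',I')$ satisfies (5.1). Let $j'=i_{n'}-\theta$. We have $j\le\gamma n$, $j'\ge\gamma n'-2\tau$ and $n/2<n'\le n-\ell$. Thus $j/3\le j'<j$ for small $\epsilon$, and
$$nj'/j\ \ge\ j'/\gamma\ \ge\ n'-(1+2s)\tau\ \ge\ n'-3N\tau .$$
Moreover $2^{-n'}\ge2^{\ell-n}\ge n\epsilon/2$. So $|\beta_{I'}|\ge4m2^{-n'}$ is at least twice the threshold in (3.2). Therefore $I'$ fails to be a witness for $I$ with probability at most $e^{-n^2/2}$.

In both cases, by (8.5), the bound (8.3) holds with $t=\tau$. This proves (8.4). The last assertion of the theorem follows by letting $\delta\to0$ for each integer $M$. $\square$

### 8.5. Proof of Theorem 5.2

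Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. For a cell $I=[k2^{-j},(k+1)2^{-j})$ with $j\ge2$, let $\chi_I$ be the periodization of $\chi(2^j\cdot-k)$. Then $\|\chi_I\|_2^2\le3\cdot2^{-j}$.

A *layer* of level $j$ and height $h$ is a function $g=h\sum_I\xi_I\chi_I$, where $I$ runs over level $j$ and $\xi_I\in\{0,1\}$. It satisfies
$$\|g\|_\infty\le3h,\qquad \omega_g(x,t)\le Ch(2^jt)^N.\tag{8.6}$$

The next lemma averages the two-point argument of [14, 4] over a random layer. It says that a procedure either misses many bumps or raises false alarms on a large set.

**Lemma 8.4.** *Let $F$ be continuous and $G\subseteq\mathbb T$ be measurable with $|G|>0$. Let $j\ge2$, $h,u>0$, $0<\delta\le1/2$ and $\epsilon^2=3h^22^{-j}/u$. There is a layer $g$ of level $j$ and height $h$ such that, with*
$$P(x)=\mathbb P_{F+g}\big(|\hat f_\epsilon(x)-(F+g)(x)|\ge h/2\big),$$
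*one of the following holds:*

- (I) *$P(x)\ge1/2$ on a subset of $G$ of measure at least $\delta|G|/2$;*
- (II) *$P(x)\ge e^{-u}/4$ on a subset of $G$ of measure at least $|G|/8$, and $g$ has at most $8\delta2^j$ bumps.*

*Proof.* Let the $\xi_I$ be independent Bernoulli variables with mean $\delta$. For $x\in I$, let $f^0$ and $f^1$ be the functions $F+g$ with $\xi_I$ replaced by $0$ and $1$. Call $x$ *missed* if
$$\mathbb P_{f^1}\big(|\hat f_\epsilon(x)-f^1(x)|\ge h/2\big)\ge1/2.$$
This property does not depend on $\xi_I$. Since $f^1(x)-f^0(x)=h$, inequality (8.1) shows that a point which is not missed satisfies
$$\mathbb P_{f^0}\big(|\hat f_\epsilon(x)-f^0(x)|\ge h/2\big)\ge e^{-u}/4 .$$

Suppose that the missed points of $G$ have expected measure at least $|G|/2$. Those lying in a cell with $\xi_I=1$ then have expected measure at least $\delta|G|/2$. So (I) holds for some realization.

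Otherwise, let $Y$ be the measure of the points of $G$ which are not missed and lie in a cell with $\xi_I=0$. Then $\mathbb EY\ge|G|/4$. Put $Z=2^{-j}\sum_I\xi_I$, so that $\mathbb EZ=\delta$. Some realization satisfies
$$Y-\frac{|G|Z}{8\delta}\ge\frac{|G|}8 .$$
For it, $Y\ge|G|/8$, and $Z\le8\delta$ because $Y\le|G|$. This is (II). $\square$

We run the construction on an arbitrary non-empty perfect compact set $E\subset(0,N)$, with $a=\min E$. This generality is needed for Theorem 6.2. For Theorem 5.2, take $E=[a,b]$.

*STEP 1: parameters.* All but countably many points of $E$ are limits of points of $E$ from the right, so such points are dense in $E$. For such a point $\sigma$, choose for large $k$ numbers $\Delta_k>0$ with
$$\sigma+\Delta_k\in E,\qquad\Delta_{k+1}\le\Delta_k/k .$$
If $E$ is an interval, take $\Delta_k=1/k!$. Put
$$j_k=\Big\lceil\frac{a\log_2k}{2\Delta_k}\Big\rceil,\quad h_k=2^{-\sigma j_k},\quad\delta_k=\frac1k,\quad u_k=\frac{a\log k}{4N+2},\quad\epsilon_k^2=\frac{3h_k^22^{-j_k}}{u_k}.$$
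Then $j_{k+1}/j_k\to\infty$. For large $k$ we have
$$j_k<j_{k+1},\qquad j_k\Delta_{k+1}\le1,\qquad \epsilon_k\le h_k/4,\qquad h_{k+1}\le\epsilon_k/6.\tag{8.7}$$

*STEP 2: rounds.* Round $r$ starts with the sum of the layers already built, an open interval $U$ meeting $E$, and a set $G$ of positive measure. Initially these are $0$, $(0,N)$ and $\mathbb T$.

Choose $\sigma\in U\cap E$ as in Step 1. Choose $k_0\ge4^r$ so large that (8.7), $\Delta_k\le1$ and $\sigma+\Delta_k\in U$ hold for $k\ge k_0$. Require also that $h_{k_0}$ be at most one sixth of the last noise level used.

For $k=k_0,k_0+1,\dots$, apply Lemma 8.4 with the parameters of index $k$, the current sum, and the part of $G$ not yet marked in this round. Add the resulting layer to the sum, and *mark* the subset given by (I) or (II). Stop as soon as the unmarked part has measure at most $7|G|/8$.

A layer of type (II) ends the round. The round also ends if all layers have type (I), because $\prod_k(1-\frac1{2k})=0$.

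Let $K$ be the last index. The next interval $U$ is centred at $\sigma$ if the last layer has type (I), and at $\sigma+\Delta_K$ if it has type (II). Its radius is at most $1/j_K$, and its closure lies in the previous interval.

The next set $G$ is the unmarked remainder, except that we reset it to $\mathbb T$ from time to time. The $q$-th reset occurs as soon as the remainder has measure less than $2^{-q}$. By the Borel–Cantelli lemma, almost every $x$ is marked infinitely often.

The intervals shrink to a point $s\in E$. By (8.7), successive heights decrease by a factor at least $24$. So the sum $f$ of all the layers is continuous.

For a layer with parameters $\sigma,k,j,h$, put $A=h2^{js}=2^{j(s-\sigma)}$. The choice of the intervals and (8.7) give $j|s-\sigma|\le2$ for type (I), and $|j(s-\sigma)-\frac a2\log_2k|\le2$ for type (II). Thus
$$A\asymp1\ \text{ for type (I)},\qquad A\asymp k^{a/2}\ \text{ for type (II)}.\tag{8.8}$$

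*STEP 3: regularity.* Attach to each layer the width $w=h^{1/s}=2^{-j}A^{1/s}$. By (8.6) and (8.8), the layers of type (I) satisfy the assumptions of Lemma 8.3 at every point.

A layer of type (II) satisfies them at every point farther than $w$ from its support. Since $s\ge a$, the other points have measure at most
$$8\delta_k\big(3+2A^{1/s}\big)\le Ck^{-1/2}\le C2^{-r}.$$
Each round has at most one such layer. So almost every $x$ is exceptional for only finitely many layers, and these are smooth. Lemma 8.3 shows that $H_s(f)$ has full measure.

*STEP 4: risk.* Let $x$ be marked by a layer with parameters $k,j,h,u,\epsilon$. By (8.6) and (8.7), the sum of all later layers has sup-norm at most $\epsilon\le h/4$. Applying (8.1) once more,
$$\mathcal R_\epsilon(\hat f,f,x)\ge(h/4)^2e^{-1}P(x)^2 .$$
This is at least $ch^2$ for type (I), and at least $ch^2e^{-2u}=ch^2k^{-a/(1+2N)}$ for type (II). On the other hand,
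$$\rho_s(\epsilon,u/3)=(h^22^{-j})^{\frac{2s}{1+2s}}=h^2A^{-\frac2{1+2s}}.$$
By (8.8) and $s<N$, in both cases
$$\mathcal R_\epsilon(\hat f,f,x)\ge c\,\rho_s(\epsilon,\log k).\tag{8.9}$$
For almost every $x$, this holds along a sequence with $\epsilon\to0$ and $k\to\infty$.

When $E=[a,b]$, we have $\log(1/\epsilon_k)\asymp j_k\asymp k!\log k$, uniformly in $\sigma$. Hence $L_3\sim\log k$ at $\epsilon=\epsilon_k$, and the theorem follows. $\square$

### 8.6. Proof of Theorem 6.1

We may assume $\kappa\ge1$, and we write $\kappa=2-4\alpha$. For $r\ge r_0$, put
$$j_r=\lceil r\log^2r\rceil,\qquad h_r=2^{-sj_r},\qquad u_r=\alpha\log r,\qquad\epsilon_r^2=3h_r^22^{-j_r}/u_r .$$
Call a cell of level $j_r$ *eligible* if its index $k$ is a multiple of $4$. The bumps of the eligible cells of one level have disjoint supports.

Let $f$ be the sum over $r$ of random layers of level $j_r$ and height $h_r$. The $\xi_I$ are independent Bernoulli variables with mean $1/r$ on eligible cells, and zero on the others. For large $r_0$, every realization satisfies $\|f\|_\infty\le1$. By Lemma 8.3, it also satisfies $\sup_x\|f\|_{s,x}<\infty$.

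*STEP 1: a bump is almost always missed.* Fix $r$, an eligible cell $I$ of level $j_r$ and $x\in I$. Put $t=r^{2-2\alpha}2^{-j_r}$. Let $\mathcal W$ be the set of eligible cells of level $j_r$ whose bumps meet $[x-t,x+t]$. It has at most $Cr^{2-2\alpha}$ elements.

Condition on all the variables outside $\mathcal W$, and let $f^0$ be the function obtained by setting $\xi=0$ on $\mathcal W$. The gaps between consecutive levels have order $\log^2r$. So (8.6) gives
$$\omega_{f^0}(x,t)\le Ch_r\big(r^{2N}2^{-(N-s)(j_r-j_{r-1})}+2^{-s(j_{r+1}-j_r)}\big)\le Ch_r/r .$$
Therefore $\mathcal R^*_{\epsilon_r}(f^0,x)\le Ch_r^2r^{2\alpha-2}$. Let $B=\{|\hat f_{\epsilon_r}(x)-f^0(x)|\ge h_r/2\}$. By (6.1) and Markov's inequality,
$$\mathbb P_{f^0}(B)\le Cj_r^\kappa r^{2\alpha-2}\le Cr^{-2\alpha}\log^4r .$$

Let $\bar{\mathbb P}$ be the law of the data given $\xi_I=1$, averaged over the other variables in $\mathcal W$. The bumps are orthogonal, so the likelihood ratio factorizes. The usual second moment computation for sparse mixtures (see Ingster and Suslina [13]) gives
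$$\mathbb E_{f^0}\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_{f^0}}\Big)^2\le e^{u_r}\big(1+r^{-2}(e^{u_r}-1)\big)^{\#\mathcal W}\le Cr^\alpha .$$
By the Cauchy–Schwarz inequality, $\bar{\mathbb P}(B)\le Cr^{-\alpha/2}\log^2r$. When $\xi_I=1$ we have $f(x)=f^0(x)+h_r$. Outside $B$, the error at $x$ is then at least $h_r/2$.

*STEP 2: this happens infinitely often.* Let $x$ be uniform on $\mathbb T$ and independent of $f$. Let $A_r$ be the event that $x$ lies in a cell of level $j_r$ with $\xi_I=1$. Eligibility depends only on the binary digits of $x$ of ranks $j_r-1$ and $j_r$. So the $A_r$ are independent and have probabilities $1/(4r)$.

Let $A_r'$ be the part of $A_r$ on which $\mathcal R_{\epsilon_r}(\hat f,f,x)\ge h_r^2/8$. By Step 1 and Markov's inequality, $\mathbb P(A_r\setminus A'_r)=o(1/r)$. Hence, in probability as $R\to\infty$,
$$\frac4{\log R}\sum_{r\le R}\mathbf 1_{A_r}\to1,\qquad\frac4{\log R}\sum_{r\le R}\mathbf 1_{A_r\setminus A_r'}\to0 .$$
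Almost surely, infinitely many $A'_r$ therefore occur. By Fubini's theorem, there is a realization of $f$ for which this is true for almost every $x$.

Finally, $h_r^2=\rho_s(\epsilon_r,u_r/3)$, and $u_r\asymp L_2$ at $\epsilon=\epsilon_r$. $\square$

### 8.7. Proof of Theorem 6.2

An uncountable Borel set contains a non-empty perfect compact set $E$. The construction of Section 8.5 and the bound (8.9) show that no procedure achieves the price $1$ on $E$.

Conversely, let $S=\{s_1,s_2,\dots\}$, with distinct elements, and put $\gamma_q=2/(1+2s_q)$. Let $q_n$ be the largest $q\le\min(n,\#S)$ such that the numbers $n\gamma_1,\dots,n\gamma_q$ are at mutual distances at least $10\ell$. Every fixed index is at most $q_n$ for large $n$.

Declare a cell of level $j<J$ to be a seed if it satisfies (S0), or if it is supported and
$$\lceil\gamma_qn\rceil-\ell\le j<\lceil\gamma_qn\rceil\quad\text{for some }q\le q_n .$$
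Define the procedure by (3.3). Fix $s\in S$ and $x\in H_s(f)$, and let $\epsilon$ be small. We apply Lemma 8.1 with $i=\lceil\gamma n\rceil$ and the quiet level $i'=i+c_1$.

A seed of the second kind at level $i'+p$ must come from some $\gamma_q>\gamma$. Then $i'+p\ge\gamma n+9\ell$, so $p\ge p_0$. By (8.2), $\pi_p\le e^{-\nu n}+e^{-p^2/16}$ for $p<J$, and hence $V\le C$.

Now call a cell $n$-large if $|\beta_I|\ge2^{2-n}$, and define the isolated cells at the levels $i-\ell\le j<i$ as in Definition 5.1. The first paragraph of the proof of Proposition 5.2 applies unchanged. By the Borel–Cantelli lemma, for almost every $x$ and all large $n$, no $\mathcal N_j(x)$ contains an $n$-isolated cell.

At these levels, every $n$-large cell of $\mathcal N_j(x)$ then satisfies (8.5), so it is a seed with probability at least $1-C/n$. By (8.3) with $t=1$, we get $b_j\le C\epsilon$. The levels $j<i-\ell$ are treated as in Step 1 of Section 8.4. Lemma 8.1 gives
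$$\mathcal R_\epsilon(\hat f,f,x)\le C\big(2^{-2is}+\epsilon^22^i\big)\le C\rho_s(\epsilon,1).\qquad\square$$
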